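# Learning differential networks in multi-source non-paranormal graphical models under unknown Gaussian measurement noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sparse difference between the precision matrices of two classes when each of $d$ variables is measured with independent Gaussian noise and then passed through an increasing transformation. The noise variances are unknown and depend on the variable and the class. The transformations are unknown and may also depend on the source. In this model neither precision matrix is identifiable, but we prove that their difference is. For almost every baseline covariance, it is determined, up to positive row and column scalings, among all differences involving at most $(d-3)/4$ variables.

We then determine the sample complexity, assuming bounded spectra and two non-degeneracy conditions on the baseline correlations. With $m$ samples per class and $s$ changed entries, a polynomial-time rank-based estimator has Frobenius error at most $\sqrt s\,(m^{-1/2}+d\,m^{-3/2})$ times a logarithmic factor, whenever this bound is small. For suitable constants in the conditions and $9\le s\le cd$, this rate is minimax up to the logarithmic factor. In the worst case over this class, about $d^{2/3}$ samples are therefore necessary and sufficient to recover a fixed number of changes of small fixed size. If the covariance matrices also have bounded row $\ell_1$ norms, polylogarithmically many samples suffice.

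## 1. Introduction

Graphical models describe which components of a system interact directly. When a system is observed in two states, such as drug-sensitive and drug-resistant tumors, one wants to know which interactions have changed. For Gaussian graphical models, the answer is the differential network $\Delta^*=\Sigma^{-1}-\Sigma'^{-1}$.

A sparse differential network can be learned even when both networks are dense. Zhao, Cai and Li [2] did so by constrained $\ell_1$ minimization, and Yuan et al. [3] by the lasso penalized D-trace loss. Cai and Zhang [4] obtained the Frobenius rate $\sqrt{s\log d/m}$ when the spectra and $\|\Delta^*\|_F$ are bounded.

In practice the samples come from laboratories that use different measurement techniques. The non-paranormal model [5] accounts for this by an unknown increasing transformation of each variable, and Xu and Gu [6] applied it to differential networks. Nikahd and Motahari [1] let every source have its own transformations and pooled the Kendall's tau statistics of the sources. They computed the exact D-trace solution path and retained the sample complexity of [3].

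An increasing transformation, however, loses no information, whereas measurement techniques also differ in how noisy they are. Suppose that $\Delta^*=0$ and that one gene is noisier in the second class. By the Sherman–Morrison formula, the population target of the methods above then contains a clique on the neighbors of that gene. So an estimated rewiring can be produced entirely by the instruments.

Noise can be corrected for when its covariance is known or can be estimated from replicates [7, 8]. With unknown variances, a single graph is identifiable only up to an equivalence class. This was shown for trees by Katiyar et al. [9] and for general graphs by Zahin et al. [10], where the class leaves the edges inside biconnected components undetermined. Na, Kolar and Koyejo [11] estimate differential networks under a low-rank distortion caused by a few hidden factors, but noise on every variable causes a distortion of full rank. We know of no earlier guarantee for a differential network under unknown class-specific noise. This paper gives such guarantees, for Gaussian noise whose variances are shared by the sources within a class.

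In terms of identifiability, we show that a sparse change can be separated from any such noise and from all the transformations, for almost every baseline (Theorem 2.1). No replicates, noise-free variables, or variables known to be unchanged are needed.

In terms of accuracy and speed, we give a path-following algorithm that runs in polynomial time and needs only two samples in each source. Under conditions (A1)–(A3) below, its error is $\sqrt s\,(m^{-1/2}+d\,m^{-3/2})$ times a logarithmic factor, once this bound is small. When the covariance matrices have bounded row $\ell_1$ norms and $m$ exceeds $s^2$ by a logarithmic factor, the second term disappears (Theorem 2.4).

In terms of optimality, we prove that no estimator avoids either term on the class defined by (A1)–(A3), for suitable constants and $9\le s\le cd$ (Theorem 3.1). The worst-case dependence of the sample size on the dimension thus changes from $\log d$ to $d^{2/3}$.

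Several ingredients come from earlier work. Using other variables as instruments against measurement error is classical, and the split-sample form is due to Angrist and Krueger [12]. Linearizing an unknown calibration is a standard device [13], as is a proximal gradient method with a decreasing penalty [14]. Barber and Kolar [15] proved that Gaussian sign vectors are sub-Gaussian. The quantity $d\,m^{-3/2}$ appears as the error of a cubic moment estimate in Kong and Valiant [16].

Section 2 presents the model, the algorithm and its error bound. Section 3 gives the lower bound, and Section 4 concludes. All proofs are in the appendices.

### 1.1. Notations

For a matrix $M$, the symbols $\|M\|$, $\|M\|_F$ and $\|M\|_\infty$ denote the spectral, Frobenius and entrywise maximum norms. The largest absolute row sum is $\|M\|_{\infty\to\infty}$. We write $M_{I,J}$ for a submatrix and $\operatorname{off}(M)$ for $M$ with its diagonal set to zero. For vectors, $\|\cdot\|$ is the Euclidean norm. The norms $\|\cdot\|_F$ and $\|\cdot\|_\infty$ of a tuple of matrices are taken over all its entries. Positive constants $c,C$ depend only on the parameters $\kappa,\gamma$ below and may change from line to line. We put
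$$\ell=\lceil\log(dm)\rceil,\qquad \varphi=\frac1{\sqrt m}+\frac d{m^{3/2}}.$$

## 2. Material and methods

### 2.1. Non-paranormal graphical models with measurement noise

Let $z\sim N(0,\Sigma)$, with $\Sigma\succ0$, hold the variables of interest. Let $e\sim N(0,\Psi)$ be independent of $z$, where $\Psi$ is diagonal and nonnegative. A measurement $x$ satisfies
$$f_j(x_j)=z_j+e_j,\qquad j=1,\dots,d,$$
for unknown strictly increasing functions $f_j$. The vector $x$ is still non-paranormal, but its graph is that of $(\Sigma+\Psi)^{-1}$ and not that of $\Sigma^{-1}$.

### 2.2. Problem setting

Each class provides a collection of datasets, with all samples independent. The first class has parameters $(\Sigma,\Psi)$ and the second has $(\Sigma',\Psi')$. Every dataset has its own transformations and at least two samples. Each class has at least $m$ samples in total. The matrix $\Delta^*=\Sigma^{-1}-\Sigma'^{-1}$ has at most $s\ge1$ nonzero entries. Unlike [1], we do not require unit diagonals, because rescaling the classes separately does not preserve the sparsity of $\Delta^*$.

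The units of the latent variables cannot be identified. We therefore estimate
$$\Theta^*_{ij}=\sigma_i\,\Delta^*_{ij}\,\sigma'_j,\qquad \sigma_i^2=\Sigma_{ii}+\Psi_{ii},\quad \sigma_j'^2=\Sigma'_{jj}+\Psi'_{jj}.$$
This matrix has the support and signs of $\Delta^*$. It equals $\Delta^*$ in the setting of [1].

**Theorem 2.1.** *Suppose that $\Sigma_{I,J}$ is invertible for all disjoint sets $I,J$ of equal size, as is true for Lebesgue-almost every $\Sigma$. Suppose that $\Delta^*$ has at most $(d-3)/4$ nonzero rows. Then any other parameter value that gives the same distribution of the data, and whose differential network has at most $(d-3)/4$ nonzero rows, has the same $\Theta^*$.*

The proof is in Appendix A.

**Remark 1.** The individual networks remain unidentifiable. Let row $i$ of $\Delta^*$ vanish, so that the two precision matrices have the same $i$th column $v$. Take $0<t\le\min(\Psi_{ii},\Psi'_{ii})$, and move variance $t$ from the noise of variable $i$ to the variable itself in both classes. The data have the same law, while both precision matrices decrease by $t\,vv^\top/(1+tv_i)$. For all but finitely many $t$, all neighbors of $i$ become adjacent. The difference is unchanged.

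For finite samples we use the following conditions, with parameters $\kappa\ge1$, $\gamma>0$ and an integer $k$.

- **(A1)** $\kappa^{-1}I\preceq\Sigma$ and $\Sigma+\Psi\preceq\kappa I$, and the same holds for $(\Sigma',\Psi')$.
- **(A2)** $\|\Sigma_{W^c,W}\,v\|\ge\gamma\|v\|$ for every set $W$ with $|W|\le k$ and every $v\in\mathbb R^W$.
- **(A3)** $\sum_{i\ne j}\Sigma_{ij}^2(v_i+v_j)^2\ge\gamma^2\|v\|^2$ for every $v\in\mathbb R^d$.

Condition (A2) says that every combination of a few variables is correlated with the remaining ones, which can then serve as instruments. Condition (A3) keeps the graph of squared correlations away from having a bipartite component, and is used to compare the scales of the two classes. Both exclude isolated variables. They hold with high probability for a random dense baseline, with $k$ proportional to $d$ (Appendix E.3). No irrepresentability condition is imposed.

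### 2.3. Algorithm

Let $A$ and $B$ be the off-diagonal parts of the correlation matrices of $\Sigma+\Psi$ and $\Sigma'+\Psi'$. These are the quantities that ranks reveal.

Divide coordinate $i$ by $\sigma_i$ in both classes. This preserves $A$, $B$ and $\Theta^*$, and changes the constants in (A1)–(A3) only by powers of $\kappa$. We use this normalization here and in Appendices A–D. Put $u_i=\sigma'_i/\sigma_i\in[\kappa^{-1},\kappa]$ and $U=\operatorname{diag}(u)$. Then
$$\Sigma=A+\Lambda,\qquad \Sigma'=U(B+\Lambda')U,\qquad\Theta^*=\Delta^*U,$$
with unknown diagonal matrices $\Lambda,\Lambda'$. The D-trace identity $\Sigma'-\Sigma=\Sigma\Delta^*\Sigma'$ becomes
$$U(B+\Lambda')-(A+\Lambda)U^{-1}=(A+\Lambda)\,\Theta^*(B+\Lambda').\tag{1}$$

We make (1) linear by treating products of unknowns as new unknowns. For a tuple $\omega=(P,Q,\Theta,S)$ of $d\times d$ matrices, where $S$ has zero diagonal, define
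$$\Phi\omega=\operatorname{off}(PB-AQ-A\Theta B)-S.$$
Expanding (1) gives $\Phi\omega^*=0$ for
$$\omega^*=\big(U-\Lambda\Theta^*,\ \ U^{-1}+\Theta^*\Lambda',\ \ \Theta^*,\ \ \operatorname{off}(\Lambda\Theta^*\Lambda')\big).$$
The unknown diagonals $\Lambda,\Lambda'$ now occur only in sparse matrices. Moreover, $P^*_{ii}Q^*_{ii}=1$ whenever $\Theta^*_{ii}=0$.

We use the loss $\frac12\|\Phi\omega\|_F^2$. With $R=\Phi\omega$, its gradient is $\Phi^*R=(RB,-AR,-ARB,-R)$, where $\Phi^*$ is the adjoint. The penalty and its proximal map are
$$\operatorname{pen}(\omega)=\sum_{i\ne j}\big(|P_{ij}|+|Q_{ij}|+|S_{ij}|\big)+\sum_{i,j}|\Theta_{ij}|+\sum_i|P_{ii}Q_{ii}-1|,$$
$$\operatorname{prox}_\lambda(y)=\arg\min_\omega\ \tfrac12\|\omega-y\|_F^2+\lambda\operatorname{pen}(\omega).$$
For $\lambda<1$ this minimization is strongly convex. It splits into soft thresholding and $d$ two-dimensional problems, each of which reduces to a quartic equation.

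The map $\Phi$ has a large kernel. The next lemma, proved in Appendix B, shows that it is well conditioned on the differences that the algorithm meets. Let $V$ be the set of nonzero rows of $\Delta^*$.

**Lemma 2.2.** *There are $c_0,C_0>0$, depending only on $\kappa,\gamma$, with the following property. Let $r\ge s$ be an integer, let $W\supseteq V$ have $|W|\le r$, and let (A1)–(A3) hold with $k\ge C_0r$. Suppose that $\omega$ vanishes outside $W\times W$, except for entries $P_{ii},Q_{ii}$ with $i\notin W$, which satisfy $P_{ii}Q_{ii}\le0$. Then $\|\Phi\omega\|_F\ge c_0\|\omega\|_F$.*

Every iteration below uses fresh independent estimates $\hat A_1,\hat A_2$ of $A$ and $\hat B_1,\hat B_2$ of $B$, defined in Section 2.4.

> **Algorithm 1. Lifted D-trace path**
>
> **Require:** $\kappa$, a step size $\eta$, and levels $1>\lambda_0\ge\lambda_{\min}\ge m^{-1/2}$.
>
> 1. Start from $\alpha=0\in\mathbb R^d$. Repeat $\ell^2$ times, simultaneously for all $i$,
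> $$\alpha_i\leftarrow\operatorname{clip}_{[-\log\kappa,\log\kappa]}\Big(\alpha_i-\eta\sum_j(\hat A_2)_{ij}\big[(\hat B_1)_{ij}-e^{-\alpha_i-\alpha_j}(\hat A_1)_{ij}\big]\Big).$$
> 2. Set $\omega_0=(\operatorname{diag}(e^{\alpha}),\operatorname{diag}(e^{-\alpha}),0,0)$.
> 3. For $t=0,1,\dots$, while $\lambda_t=\lambda_0e^{-t/\ell}$ exceeds $\lambda_{\min}$, compute
> $$\hat R=\operatorname{off}(P_t\hat B_1-\hat A_1Q_t-\hat A_1\Theta_t\hat B_1)-S_t,$$
> $$\omega_{t+1}=\operatorname{prox}_{\lambda_t}\big(\omega_t-\eta\,(\hat R\hat B_2,\,-\hat A_2\hat R,\,-\hat A_2\hat R\hat B_2,\,-\hat R)\big).$$
>
> **Ensure:** the third component $\hat\Theta$ of the last iterate.

There are at most $2\ell^2$ iterations, and the total cost is $O(md^2+\ell^2d^3)$. The algorithm does not use $s$.

### 2.4. Covariance matrix estimation

We describe the first class; the second is treated in the same way. Pair the samples within each dataset, which gives at least $m/3$ disjoint pairs. For each pair, let $\chi$ be the coordinatewise sign of the difference. These vectors are independent and identically distributed, whatever their sources. By the classical formula for Kendall's tau,
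$$\tau_{ij}=\mathbb E\chi_i\chi_j=\tfrac2\pi\arcsin A_{ij}\qquad(i\ne j).$$

Form $4\ell^2$ batches of $n=\lfloor m/(12\ell^2)\rfloor$ sign vectors. For one batch, let $\hat\tau$ be the average of $\chi\chi^\top$. Set $\hat A_{ii}=0$ and, for $i\neq j$,
$$\hat A_{ij}=\begin{cases}\sin(\frac\pi2\hat\tau_{ij}),&|\hat\tau_{ij}|>14\sqrt{\ell/n},\\ \frac\pi2\hat\tau_{ij},&\text{otherwise.}\end{cases}$$
Keeping the small entries linear prevents their biases from accumulating. Let $\check A$ be the version in which the second case is replaced by $0$.

**Lemma 2.3.** *Assume (A1) and $n\ge\ell$, and put $\varepsilon=C\sqrt{\ell/n}$ for a suitable $C$. For fixed vectors $v,w$, the following holds with probability at least $1-4e^{-20\ell}$. First,*
$$|v^\top(\hat A-A)w|\le\varepsilon\|v\|\|w\|.$$
*Second, if the rows of $\Sigma$ have $\ell_1$ norm at most $\rho$, then every row of $\check A-A$ has Euclidean norm at most $C\sqrt{\rho\varepsilon}$.*

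The proof is in Appendix C. We can now state the main upper bound.

**Theorem 2.4.** *There are $\eta,\lambda_0,C_*>0$, depending only on $\kappa,\gamma$, such that the following holds. Assume (A1)–(A3) with $k\ge C_*s$.*

*(a) Suppose that $C_*\ell^7\sqrt s\,\varphi\le1$, and run Algorithm 1 with $\lambda_{\min}=\ell^7\varphi$. With probability at least $1-1/(dm)$, the matrix $\hat\Theta$ has at most $C_*s$ nonzero entries and*
$$\|\hat\Theta-\Theta^*\|_F\le C_*\,\ell^7\sqrt s\,\Big(\frac1{\sqrt m}+\frac d{m^{3/2}}\Big).$$

*(b) Suppose instead that the rows of $\Sigma$ and $\Sigma'$ have $\ell_1$ norm at most $\rho\ge1$, and that $m\ge C_*\rho^2s^2\ell^{13}$. Use $\check A_2,\check B_2$ in place of $\hat A_2,\hat B_2$, and take $\lambda_{\min}=\ell^4/\sqrt m$. Then the same conclusions hold with the error bound $C_*\ell^4\sqrt{s/m}$.*

The proof is in Appendix D. Since the Frobenius norm bounds every entry, sign consistency follows at once.

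**Corollary 2.5.** *In either case of Theorem 2.4, suppose that the nonzero entries of $\Theta^*$ have magnitude at least $\theta$, and that the error bound is less than $\theta/2$. Then thresholding $\hat\Theta$ at $\theta/2$ recovers the signed support of $\Delta^*$ with probability at least $1-1/(dm)$.*

## 3. Results

In this section we assess the method against all possible estimators and compare the resulting sample sizes.

### 3.1. Minimax lower bound

Let $\mathcal M$ be the set of models that satisfy (A1)–(A3) and have at most $s$ nonzero entries in $\Delta^*$. For the lower bound we may restrict $\mathcal M$ to one dataset of size $m$ per class and to linear transformations.

**Theorem 3.1.** *There are absolute constants $\kappa_0,\gamma_0,c_1>0$ such that the following holds for $\kappa\ge\kappa_0$, $\gamma\le\gamma_0$ and $9\le s\le k\le c_1d$. Every estimator $\hat\Theta$ satisfies*
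$$\sup_{\mathcal M}\ \mathbb P\Big(\|\hat\Theta-\Theta^*\|_F\ge c_1\sqrt s\,\min(1,\varphi)\Big)\ge\frac13.$$
*Moreover, let $0<\theta\le c_1\min(1,\varphi)$. Every estimator of the set of changed edges fails with probability at least $1/3$ on some model in $\mathcal M$ whose nonzero entries of $\Theta^*$ all have magnitude at least $\theta$.*

The proof is in Appendix E. It uses triples of variables in which a change on one edge is offset by a change in the noise level and scale of the opposite vertex. The measurements of the triple keep the same law, and so do their covariances with all other variables. The change is visible only in the covariances among the other variables, along a dense direction that must itself be learned.

### 3.2. Sample complexity

For $\kappa\ge\kappa_0$, $\gamma\le\gamma_0$, $s\ge9$ and $C_*s\le k\le c_1d$, Theorems 2.4(a) and 3.1 match up to a factor $O(\ell^7)$ wherever the former applies. For fixed $s$ and $\theta\le c_1$, the sample size needed to recover the changed edges is therefore
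$$m\asymp\theta^{-2}+(d/\theta)^{2/3}$$
up to logarithmic factors.

For fixed $s$ and $\theta$, this is larger than the order $\log d$ obtained in [1] without noise and under irrepresentability. It is still sublinear in $d$, whereas by Remark 1 no sample size reveals the individual networks. Theorem 2.4(b) shows that the polynomial cost is caused by many weak correlations: it disappears when their absolute row sums are bounded.

**Remark 2.** Some condition tying the changed variables to the others is indispensable. If the triples in Appendix E are independent of the remaining variables, then different sets of changed edges give exactly the same law of the data.

## 4. Conclusions

A sparse differential network can be identified even when the two classes are measured with different unknown Gaussian noise levels and every source has its own transformations. This holds for almost every baseline. Under (A1)–(A3), we have determined the minimax rate up to logarithmic factors and attained it in polynomial time.

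The constants and powers of $\ell$ have not been optimized, and we have not evaluated the algorithm numerically. Noise variances that vary among many small sources of the same class, and non-Gaussian noise, remain open.

## Appendix A: Proof of Theorem 2.1

Mark the second parameter value with tildes and normalize both as in Section 2.3. They have the same Kendall's tau, and hence the same $A$ and $B$. Let $W_0$ be the union of their sets of changed rows. Then $|W_0|\le(d-3)/2$, and we may assume that $W_0$ is nonempty.

Take $W\supseteq W_0$ such that $J=W^c$ has more than $|W|$ elements. The $(J,W)$ block of (1) is
$$U_{J,J}B_{J,W}=A_{J,W}F,\qquad F=U_{W,W}^{-1}+\Theta^*_{W,W}(B+\Lambda')_{W,W}.$$
The $(W,W)$ block is $(A+\Lambda)_{W,W}F=U_{W,W}(B+\Lambda')_{W,W}$, so $F$ is invertible. The same identities hold with tildes. Hence row $j$ of $A_{J,W}$ is a left eigenvector of $\tilde FF^{-1}$ with eigenvalue $\tilde u_j/u_j$.

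Any $|W|$ of these rows form a basis. Every further row is therefore a combination of them with all coefficients nonzero, which forces all the eigenvalues to be equal. So, for some $a>0$,
$$\tilde u_j=au_j\quad(j\in J),\qquad \tilde F=aF.$$

Apply this first to $W_0$ and then to $W_0\cup\{w\}$, where $w\notin W_0$. The number $a$ is the same both times. The first application gives $\tilde u_w=au_w$. In the second, $F_{ww}=1/u_w$ and $\tilde F_{ww}=1/\tilde u_w$, which gives $\tilde u_w=u_w/a$. Thus $a=1$.

Now take $W=W_0$. Subtracting the $(J,J)$ blocks of the two versions of (1) shows that $A_{J,W}(\Theta^*-\tilde\Theta^*)_{W,W}B_{W,J}$ is diagonal. Each of its columns lies in the range of $A_{J,W}$ and has at least $|J|-1\ge|W|$ zero entries, so it vanishes. Both $A_{J,W}$ and $B_{J,W}$ have full column rank. Therefore $\Theta^*=\tilde\Theta^*$. ∎

## Appendix B: Proof of Lemma 2.2

We first record estimates that are also used in Appendix D. By (A1), the matrices $A,B,U^{\pm1},\Lambda,\Lambda',\Theta^*$ have spectral norm at most $C$. Hence $\Phi$ has operator norm at most $C$, and $\|\Delta^*\|_F+\|\Theta^*\|_F\le C\sqrt s$. Put $B_0=U^{-1}AU^{-1}$. Since $B-B_0=\operatorname{off}(U^{-1}\Sigma\Delta^*\Sigma'U^{-1})$,
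$$\|B-B_0\|_F\le C\sqrt s.\tag{2}$$

Let $\Phi_0$ be $\Phi$ with $B_0$ in place of $B$. Let $h=(P,Q,0,0)$, where $P,Q$ are diagonal with entries of magnitude at most $\delta$. Then
$$(\Phi_0h)_{ij}=\frac{A_{ij}}{u_j}\Big(\frac{P_{ii}}{u_i}-u_jQ_{jj}\Big).\tag{3}$$
The formulas for $\Phi$ and $\Phi^*$, together with (2) and $\|MN\|_F\le\|M\|\|N\|_F$, give
$$\|\Phi h\|+\|\Phi_0h\|+\|\Phi_0^*\Phi_0h\|_\infty\le C\delta,\tag{4}$$
$$\|\Phi h-\Phi_0h\|_F+\|\Phi^*\Phi h-\Phi_0^*\Phi_0h\|_F\le C\sqrt s\,\delta.\tag{5}$$

Finally, for $W'\supseteq V$ and $J=W'^c$, the identity $\Sigma'=\Sigma(I+\Delta^*\Sigma')$ gives
$$\Sigma'_{J,W'}=\Sigma_{J,W'}\,\Sigma_{W',W'}^{-1}\,\Sigma'_{W',W'}.$$
So if $|W'|\le k$, both $A_{J,W'}$ and $B_{J,W'}$ have smallest singular value at least $c$.

**Splitting.** Assume $\|\omega\|_F=1$. List the norms of the pairs $(P_{ii},Q_{ii})$, $i\notin W$, as $b_1\ge b_2\ge\cdots$, padded with zeros. Let $N$ be a large integer and put $\vartheta=(\log N)^{-1/2}$. Since $\sum_q b_q^2\le1$ and $\sum_{q=r}^{Nr}1/q\ge\log N$, some $q\in[r,Nr]$ satisfies $b_q\le\vartheta/\sqrt q$.

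Let $W_1$ consist of $W$ and the indices of the $q$ largest pairs, so that $|W_1|\le2q$. Write $\omega=\omega_1+\omega_2$, where $\omega_1$ is the part on $W_1\times W_1$. Then (3)–(5) apply to $\omega_2$ with $\delta=\vartheta/\sqrt q$. The constants below do not depend on $N$.

**The diagonal part.** For $\omega_2$, put $v_i=P_{ii}/u_i$ and $w_i=-u_iQ_{ii}$, so that $v_iw_i\ge0$. Adding the squares of entries $(i,j)$ and $(j,i)$ in (3) and using (A3), we get
$$\|\Phi_0\omega_2\|_F^2\ge c\sum_{i\ne j}A_{ij}^2\big((v+w)_i+(v+w)_j\big)^2\ge c\|v+w\|^2\ge c\|\omega_2\|_F^2.$$
By (5) and $q\ge s$, it follows that $\|\Phi\omega_2\|_F^2\ge c\|\omega_2\|_F^2-C\vartheta$.

**The sparse part.** Let $P,Q,\Theta,S$ now be the components of $\omega_1$. Enlarge $W_1$ to $W_2$ by adding every $j$ with $\|A_{j,W_1}\|>a$, for a small constant $a$. Since $\sum_j\|A_{j,W_1}\|^2\le C|W_1|$, we have $|W_2|\le CNr/a^2$. This is at most $k$ if $C_0$ is large. For $J=W_2^c$, the matrices $A_{J,W_1}$ and $B_{J,W_1}$ then have smallest singular value at least $c$. Also,
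$$\begin{aligned}(\Phi\omega_1)_{J,J}&=-\operatorname{off}(A_{J,W_1}\Theta B_{W_1,J}),\\(\Phi\omega_1)_{W_1,J}&=(P-A_{W_1,W_1}\Theta)B_{W_1,J},\\(\Phi\omega_1)_{J,W_1}&=-A_{J,W_1}(Q+\Theta B_{W_1,W_1}).\end{aligned}$$
The diagonal removed in the first line has norm at most $Ca\|\Theta\|_F$. For small $a$, that line gives $\|\Theta\|_F\le C\|\Phi\omega_1\|_F$. The next two lines give the same bound for $P$ and $Q$, and the definition of $\Phi$ then gives it for $S$. Thus $\|\Phi\omega_1\|_F\ge c\|\omega_1\|_F$.

**The cross term.** We have $\Phi\omega_1=\operatorname{off}(Y)$, where $Y=(PB-S)-A(Q+\Theta B)$ has rank at most $4q$ and $\|Y\|_F\le C$. Since $\Phi\omega_2$ has zero diagonal, (4) gives
$$|\langle\Phi\omega_1,\Phi\omega_2\rangle|=|\langle Y,\Phi\omega_2\rangle|\le\sqrt{4q}\,\|Y\|_F\,\|\Phi\omega_2\|\le C\vartheta.$$

Altogether $\|\Phi\omega\|_F^2\ge c-C\vartheta$. Choosing $N$ large proves the lemma. ∎

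## Appendix C: Proof of Lemma 2.3

We first recall the argument of [15]. We can write $\chi=\operatorname{sign}(g_1+g_2)$, where $g_1\sim N(0,\kappa^{-2}I)$ and $g_2$ is an independent centered Gaussian vector with covariance at most $\kappa^2I$. Given $g_2$, the coordinates of $\chi$ are independent, and the mean of $\chi_i$ is an odd $\kappa$-Lipschitz function of $(g_2)_i$. Hoeffding's lemma, followed by Gaussian concentration for Lipschitz functions, gives
$$\mathbb Ee^{v^\top\chi}\le e^{(1+\kappa^4)\|v\|^2/2}.$$
Hence $(v^\top\chi)(w^\top\chi)$ has sub-exponential norm at most $C\|v\|\|w\|$. By Bernstein's inequality [17], with probability at least $1-2e^{-20\ell}$,
$$|v^\top(\hat\tau-\tau)w|\le C\sqrt{\ell/n}\,\|v\|\|w\|.$$

Put $t=7\sqrt{\ell/n}$. By Hoeffding's inequality, $\|\hat\tau-\tau\|_\infty\le t$ with probability at least $1-2e^{-20\ell}$. We work on this event. Let $h(y)=\sin(\pi y/2)-\pi y/2$, so that $|h(y)|\le C|y|^3$ and $|h'(y)|\le Cy^2$. The symmetric matrix $D=\hat A-A-\frac\pi2(\hat\tau-\tau)$ has zero diagonal and off-diagonal entries
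$$D_{ij}=h(\hat\tau_{ij})\,\mathbf 1\{|\hat\tau_{ij}|>2t\}-h(\tau_{ij}).$$
If $|\hat\tau_{ij}|>2t$, then $|\tau_{ij}|\ge t$ and $|\hat\tau_{ij}|\le2|\tau_{ij}|$. Otherwise $|\tau_{ij}|\le3t$. In both cases $|D_{ij}|\le Ct\tau_{ij}^2\le CtA_{ij}^2$. Therefore $\|D\|\le\|D\|_{\infty\to\infty}\le Ct$, which proves the first claim.

The same two cases give $|\check A_{ij}-A_{ij}|\le C\min(t,|A_{ij}|)$. The squared norm of row $i$ is thus at most $Ct\sum_j|A_{ij}|\le Ct\rho$. ∎

## Appendix D: Proof of Theorem 2.4

We choose $\eta$ small, then $\lambda_0$, then a large constant $K$, and finally $C_*$. Constants $C$ do not depend on $K$. The hypotheses force $m\ge C_*$, so $\ell$ may be assumed larger than any prescribed constant. They also give $n\ge\ell$ and $\varepsilon\le C\ell^{3/2}m^{-1/2}$.

In case (a), put $\bar\varepsilon=\varepsilon(1+d\varepsilon^2)$ and $\zeta=0$. In case (b), put $\bar\varepsilon=\varepsilon$ and $\zeta=\sqrt{\rho\varepsilon}$. In both cases,
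$$\bar\varepsilon\le C\ell^{-5/2}\lambda_{\min},\qquad\sqrt s\,\lambda_{\min}\le\lambda_0,\qquad\sqrt s\,\zeta\le C\ell^{-5/2}.\tag{6}$$

The $d$ scales $u_i$ need not be estimated accurately in Euclidean norm. We will therefore compare the iterates with a moving target, whose scales are close to the true ones in maximum norm.

### D.1. Gradient errors

Condition on all earlier iterations, so that the current point $\omega$ is fixed. Suppose that its four components have spectral norm at most $\mu$, and that $\varepsilon\|\Theta\|_F\le\mu$. Let $E$ be the estimated gradient minus $\Phi^*\Phi\omega$. We claim that, outside an event of probability $Cd^3e^{-20\ell}$,
$$\|E\|_\infty\le C\mu\bar\varepsilon+C\zeta\|\Phi\omega\|.\tag{7}$$

Fix vectors $v,w$. Applying Lemma 2.3 to each row of $\Theta$ gives
$$\|\Theta\hat B_1w\|\le(C\mu+\varepsilon\|\Theta\|_F)\|w\|\le C\mu\|w\|.$$
Before the diagonal is removed, the error in $R=\Phi\omega$ is
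$$P(\hat B_1-B)-(\hat A_1-A)Q-A\Theta(\hat B_1-B)-(\hat A_1-A)\Theta\hat B_1.$$
Apply Lemma 2.3 to each term, conditioning on $\hat B_1$ in the last. This bounds the bilinear form at $(v,w)$ by $C\mu\varepsilon\|v\|\|w\|$. The same bound for coordinate vectors shows that the removed diagonal has spectral norm at most $C\mu\varepsilon$. Hence
$$|v^\top(\hat R-R)w|\le C\mu\varepsilon\|v\|\|w\|.\tag{8}$$

Each entry of the estimated gradient has the form $\pm\hat v^\top\hat R\hat w$. Here $\hat v$ is a coordinate vector or a column of the second estimate of $A$, and $\hat w$ is a coordinate vector or a column of the second estimate of $B$. The objects $\hat v,\hat w,\hat R$ are independent. Writing $v,w$ for the population versions, the error is
$$\hat v^\top(\hat R-R)\hat w+(\hat v-v)^\top R\hat w+v^\top R(\hat w-w).$$

In case (a), Lemma 2.3 gives $\|\hat v\|,\|\hat w\|\le C+\sqrt d\,\varepsilon$. The first term is then at most $C\mu\bar\varepsilon$ by (8). The other two satisfy the same bound by Lemma 2.3, since $\|R\|\le C\mu$.

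In case (b), $\|\hat v-v\|,\|\hat w-w\|\le C\zeta\le C$. The first term is at most $C\mu\varepsilon$, and the other two are at most $C\zeta\|R\|$.

We used Lemma 2.3 $O(d^3)$ times, so (7) follows.

The sum in Step 1 of the algorithm estimates
$$g_i(\alpha)=\sum_jA_{ij}(B_{ij}-e^{-\alpha_i-\alpha_j}A_{ij}).$$
Let $\hat v$ be column $i$ of the second estimate of $A$. Replacing $\hat A_1,\hat B_1$ by $A,B$ changes the sum by at most $C\varepsilon\|\hat v\|$. Then replacing $\hat v$ by $v$ changes it by at most $C(\varepsilon+\zeta)$. By (6), the total error is at most $C(\bar\varepsilon+\zeta)\le\lambda_0\ell^{-9/4}$.

Over all iterations, the exceptional events have probability at most $C\ell^2d^3e^{-20\ell}\le1/(dm)$. We exclude them from now on.

### D.2. Two elementary facts

**Linear recursions.** Let $w_{ij}$ be symmetric with $cA_{ij}^2\le w_{ij}\le CA_{ij}^2$, let $a_i\in[c,1]$, and let $\mathcal I$ be a set of indices. Extend vectors in $\mathbb R^{\mathcal I}$ by zero, and define
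$$(M\xi)_i=\xi_i-\eta a_i\sum_jw_{ij}(\xi_i+\xi_j),\qquad i\in\mathcal I.\tag{9}$$
For small $\eta$ the diagonal of $M$ is nonnegative, and so $\|M\|_{\infty\to\infty}\le1$. By (A1) and (A3), the form $\frac12\sum_{i,j}w_{ij}(\xi_i+\xi_j)^2$ lies between $c\|\xi\|^2$ and $C\|\xi\|^2$. Since $M$ is self-adjoint for the norm $(\sum_i\xi_i^2/a_i)^{1/2}$, it contracts this norm by a factor $1-c\eta$.

Any product $\Pi_j$ of $j$ matrices with these two properties, for the same $a_i$, satisfies
$$\|\Pi_j\|_{\infty\to\infty}\le\min\{1,C\sqrt d\,e^{-c\eta j}\}\le Ce^{-2j/\ell}.\tag{10}$$
The last step uses $\min(1,x)\le x^{2/(c\eta\ell)}$ and $\log d\le\ell$.

**The proximal map.** Split $\omega$ into blocks. Each pair $(P_{ii},Q_{ii})$ is a block, with null set $\mathcal H=\{(p,1/p):p>0\}$. Every other entry is a scalar block, with null set $\{0\}$. A block is *active* if it lies outside its null set. For $\lambda\le1/2$ we have:

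- **(P1)** $\operatorname{prox}_\lambda$ is single-valued and $(1-\lambda)^{-1}$-Lipschitz.
- **(P2)** A block within distance $\lambda$ of its null set is mapped to the nearest point of that set.
- **(P3)** A block of norm at most $C$ is moved by at most $C\lambda$.

For (P1), note that
$$|pq-1|+\tfrac12(p^2+q^2)=\max\{\tfrac12(p+q)^2-1,\ \tfrac12(p-q)^2+1\}$$
is convex, so the proximal objective is $(1-\lambda)$-strongly convex. For a pair, the optimality condition is $y-(p,q)=\lambda\varsigma\,(q,p)$, where $\varsigma$ is a subgradient of $|\cdot|$ at $pq-1$. This gives (P3). It also gives (P2), because on $\mathcal H$ the vector $(q,p)$ is normal to $\mathcal H$ and has norm at least $1$. Scalar blocks are soft thresholded, so all three properties hold for them too.

### D.3. Initialization

Put $\alpha^*=\log u$. Then $g_i(\alpha^*)=\sum_jA_{ij}(B-B_0)_{ij}$, so $\|g(\alpha^*)\|\le C\sqrt s$ by (2). Between any two points of the box, the averaged Jacobian of $\alpha\mapsto\alpha-\eta g(\alpha)$ has the form (9), with $a_i=1$. Clipping multiplies each coordinate of a difference by a number in $[0,1]$.

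Let $\bar\alpha$ be the result of Step 1 with the exact function $g$. At each exact iteration, the distance to $\alpha^*$ is multiplied by at most $1-c\eta$ and then increased by at most $C\eta\sqrt s$. After $\ell^2$ iterations this gives the first bound below. The second follows by summing the gradient errors with (10):
$$\|\bar\alpha-\alpha^*\|\le C\sqrt s,\qquad\|\alpha-\bar\alpha\|_\infty\le C\lambda_0\ell^{-5/4}.\tag{11}$$

### D.4. The path

Take $\eta$ small enough that also $\eta\|\Phi\|^2\le1$, and set $\lambda_0=\min(\eta c_0^2,1)/8$.

Let $\mathcal I=\{i:\Theta^*_{ii}=0\}$. Let $\mathcal A$ consist of the nonzero scalar blocks of $\omega^*$ and the pairs with $i\notin\mathcal I$. Then $|\mathcal A|\le4s$. For $\xi\in\mathbb R^{\mathcal I}$, let $\omega^*(\xi)$ be $\omega^*$ with each pair $i\in\mathcal I$ replaced by
$$p_i(\xi_i)=(u_ie^{\xi_i},\,u_i^{-1}e^{-\xi_i})\in\mathcal H.$$
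Note that $\omega^*(0)=\omega^*$. We construct vectors $\xi_t$ inductively so that:

1. $\|\xi_t\|_\infty\le\lambda_t\ell^{-9/8}$;
2. $\|\omega_t-\omega^*(\xi_t)\|_F\le K\sqrt s\,\lambda_t$;
3. $\omega_t$ has at most $(4K^2+4)s$ active blocks.

By (11), these hold at $t=0$ with $\xi_0=(\alpha-\bar\alpha)_{\mathcal I}$, provided $K\ge C/\lambda_0$. Assume that they hold up to time $t$, and that $\lambda_t>\lambda_{\min}$. Put $h=\omega^*(\xi_t)-\omega^*$.

**Gradient error.** We may use (7) with $\mu=C+K\sqrt s\lambda_t$, because $\varepsilon\sqrt s\le1$. By $\Phi\omega^*=0$ and (4), we have $\|\Phi\omega_t\|\le CK\sqrt s\lambda_t$. So (6) gives
$$\|E\|_\infty\le CK\ell^{-5/2}\lambda_t\le\ell^{-9/4}\lambda_t.\tag{12}$$

**Comparison point.** We have $\omega_{t+1}=\operatorname{prox}_{\lambda_t}(y)$ for the point $y$ below, and we compare it with $y^\circ$:
$$y=\omega_t-\eta(\Phi^*\Phi\omega_t+E),\qquad y^\circ=\omega^*(\xi_t)-\eta(\Phi_0^*\Phi_0h+E).$$
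With $v=\omega_t-\omega^*(\xi_t)$, the error $E$ cancels in the difference:
$$y-y^\circ=(I-\eta\Phi^*\Phi)v-\eta(\Phi^*\Phi-\Phi_0^*\Phi_0)h.$$

Let $W$ collect the indices of all blocks that lie in $\mathcal A$ or are active in $\omega_t$. Then $W\supseteq V$ and $|W|\le(8K^2+16)s$. For $i\notin W$, pair $i$ of $v$ is a difference of two points of $\mathcal H$, so the product of its coordinates is nonpositive. Lemma 2.2 therefore applies if $C_*$ is large. It gives
$$\|(I-\eta\Phi^*\Phi)v\|_F^2\le\|v\|_F^2-\eta\|\Phi v\|_F^2\le(1-4\lambda_0)^2\|v\|_F^2.$$
Combining this with (5) and property 1, for large $\ell$ we obtain
$$\|y-y^\circ\|_F\le(1-3\lambda_0)K\sqrt s\,\lambda_t.\tag{13}$$

By (4), (12) and property 1, each block of $y^\circ$ is within $\lambda_t/2$ of the corresponding block of $\omega^*(\xi_t)$. By (P2), there is $\xi_{t+1}$ such that $\operatorname{prox}_{\lambda_t}(y^\circ)$ agrees with $\omega^*(\xi_{t+1})$ outside $\mathcal A$. By (P3), the two differ by at most $C\lambda_t$ on each block of $\mathcal A$.

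**Property 2.** By (P1) and (13),
$$\|\omega_{t+1}-\omega^*(\xi_{t+1})\|_F\le\frac{1-3\lambda_0}{1-\lambda_0}K\sqrt s\,\lambda_t+C\sqrt s\,\lambda_t\le(1-\lambda_0)K\sqrt s\,\lambda_t,$$
when $K\ge C/\lambda_0$. This is at most $K\sqrt s\,\lambda_{t+1}$ once $\ell\ge1/\lambda_0$.

**Property 3.** By (P2), a block outside $\mathcal A$ can be active in $\omega_{t+1}$ only if $y$ and $y^\circ$ differ on it by more than $\lambda_t/2$. By (13), there are at most $4K^2s$ such blocks.

**Property 1.** Put $b_i=p_i'(0)=(u_i,-u_i^{-1})$ and $a_i=\|b_i\|^{-2}$. For small $w\in\mathbb R^2$, the point of $\mathcal H$ nearest to $p_i(0)+w$ is $p_i(x)$ with $|x|\le C\|w\|$. The condition $\langle p_i(0)+w-p_i(x),\,p_i'(x)\rangle=0$ then gives
$$x=a_i\langle b_i,w\rangle+O(\|w\|^2).$$

Let $\bar h$ have pairs $(\xi_t)_ib_i$ for $i\in\mathcal I$ and vanish elsewhere. Then $\|h-\bar h\|_\infty\le C\|\xi_t\|_\infty^2$. By (3),
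$$(\Phi_0\bar h)_{ij}=\frac{A_{ij}}{u_j}\big((\xi_t)_i+(\xi_t)_j\big).$$
The inner product of $b_i$ with pair $i$ of $\Phi_0^*\Phi_0\bar h$ is the derivative of $\frac12\|\Phi_0\bar h\|_F^2$ with respect to $(\xi_t)_i$. It equals
$$\sum_jw_{ij}\big((\xi_t)_i+(\xi_t)_j\big),\qquad w_{ij}=A_{ij}^2(u_i^{-2}+u_j^{-2}).$$

Apply the expansion of $x$ to each pair of $y^\circ$ with $i\in\mathcal I$, and use (4) and (12). With $M$ as in (9), we get
$$\xi_{t+1}=M\xi_t+r_t,\qquad\|r_t\|_\infty\le C\big(\|E\|_\infty+\|\xi_t\|_\infty^2\big)\le C\lambda_t\ell^{-9/4}.$$
This recursion also holds at all earlier times. By (10), (11) and $\lambda_{t-j}=e^{j/\ell}\lambda_t$,
$$\|\xi_{t+1}\|_\infty\le Ce^{-2(t+1)/\ell}\lambda_0\ell^{-5/4}+C\lambda_t\ell^{-9/4}\sum_{j\ge0}e^{-j/\ell}\le C\lambda_{t+1}\ell^{-5/4}.$$
For large $\ell$ this gives property 1, and the induction is complete.

At the last iterate, $\lambda_t\le\lambda_{\min}$. The third component of $\omega^*(\xi_t)$ is $\Theta^*$. Properties 2 and 3 now prove both parts of the theorem. ∎

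## Appendix E: Proof of Theorem 3.1

In this appendix all constants are absolute, and the variables are not normalized.

### E.1. Construction

Put $g=\lfloor s/9\rfloor$, $r=3g$ and $p=d-r$. Let $V$ be the first $r$ coordinates, divided into $g$ triples, and let $J=V^c$. Each triple has its own parameter $t\in[0,1]$.

Set $(\nu,a)=(1,8)$ in the first class and $(\nu,a)=(2,4)$ in the second, and put $b=a+t$. Within a triple, let $z_2,z_3$ be independent standard normal variables, let $w=z_2+z_3$, and let
$$z_1\mid z_2,z_3\ \sim\ N(bw,\ b/\nu).$$
The triples are independent. Each has precision matrix
$$\begin{pmatrix}\nu/b&-\nu&-\nu\\-\nu&1+\nu b&\nu b\\-\nu&\nu b&1+\nu b\end{pmatrix},\qquad\nu b=8+\nu t.$$

Only $z_1$ receives noise. Its noise $e_1$ has variance $(b/\nu)^2-b/\nu$, and it is reported as $x_1=(\nu/b)(z_1+e_1)$. The variable $x_1-\nu w$ is independent of $(z_2,z_3)$, has variance $1$, and has covariance $1$ with $z_1-bw$. Thus the law of the observed triple $(x_1,z_2,z_3)$ does not depend on $t$. Given the observed triple,
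$$z_1-tw\ \sim\ N\big(aw+x_1-\nu w,\ \ b/\nu-1\big).\tag{14}$$
The mean does not depend on $t$. The variance is $7+t$ in the first class and $1+t/2$ in the second.

Collect $(z_1-tw,z_2,z_3)$ over all triples into a vector $Tz_V$. The matrix $T$ is the same in both classes, and $\|T\|+\|T^{-1}\|\le C$. The remaining coordinates are observed exactly and are given by
$$z_J=\Gamma^{1/2}(\beta Tz_V+\epsilon),\qquad\epsilon\sim N(0,I_p).$$

We draw $\beta$ and $\Gamma$ independently, once for both classes. The matrix $\beta\in\mathbb R^{p\times r}$ has independent $N(0,1/p)$ entries. Let $G$ be symmetric, with zero diagonal and independent $N(0,1/p)$ entries above it. Put $\Gamma=I+G/6$ if $\|G\|\le3$, and $\Gamma=I$ otherwise.

The law of $z_J$ given $z_V$ is the same in both classes. So $\Delta^*$ consists of the differences of the $3\times3$ blocks above, and has at most $9g\le s$ nonzero entries. In each triple,
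$$\Theta^*_{22}=\Theta^*_{23}=\Theta^*_{32}=\Theta^*_{33}=-t.$$
The other five entries have magnitude at least $1$, since $\Delta^*_{12}=\Delta^*_{13}=1$, $|\Delta^*_{11}|\ge1/4$ and $\sigma_1,\sigma_1'\ge4$.

### E.2. Information about one edge

Reveal $\Gamma$ to the statistician, and condition on it and on all observed triples. Their law does not depend on the parameters $t$.

Stack the $2m$ samples of both classes. Let $Z$ have rows $Tz_V$, and let $Y$ have rows $\Gamma^{-1/2}z_J$. After averaging over $\beta$, the $p$ columns of $Y$ are, given $Z$, independent $N(0,\mathsf K)$ vectors with $\mathsf K=I+ZZ^\top/p$. Write $q_Z(Y)$ for this density and $f(Y)=\mathbb E_Zq_Z(Y)$.

By (14), the parameter $t$ of one triple affects only the variances of the independent entries of one column $\mathbf z$ of $Z$. These variances have derivatives $\dot v_i\in\{1,1/2\}$. The heat equation gives
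$$\partial_tf=\mathbb E_Z\,\mathcal Dq_Z,\qquad\mathcal D=\frac12\sum_{i=1}^{2m}\dot v_i\,\frac{\partial^2}{\partial\mathbf z_i^2}.$$
By the Cauchy–Schwarz inequality, the Fisher information satisfies
$$\int\frac{(\partial_tf)^2}{f}\le\mathbb E_Z\int\frac{(\mathcal Dq_Z)^2}{q_Z}.\tag{15}$$

Fix $Z$, and let $q_h$ be the density with $\mathbf z$ replaced by $\mathbf z+h$. Put $\bar z=\mathsf K^{-1/2}\mathbf z$ and $\bar h=\mathsf K^{-1/2}h$. The whitened change of covariance is $\Xi=\Xi_1+\Xi_2$, where
$$\Xi_1=(\bar z\bar h^\top+\bar h\bar z^\top)/p,\qquad\Xi_2=\bar h\bar h^\top/p.$$
For small $h,h'$, a Gaussian integration gives
$$\int\frac{q_hq_{h'}}{q_0}=\det(I-\Xi\Xi')^{-p/2}=\exp\Big(\frac p2\sum_{j\ge1}\frac{\operatorname{tr}[(\Xi\Xi')^j]}{j}\Big).$$

The inner integral in (15) is obtained by applying $\mathcal D$ in $h$ and in $h'$ at zero. Gaussian tails justify differentiating under the integral. Equivalently, we take the part of the Taylor series that is quadratic in each of $h$ and $h'$, and average it over independent $h,h'\sim N(0,\operatorname{diag}(\dot v))$. That part is
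$$\frac p2\operatorname{tr}(\Xi_2\Xi_2')+\frac p4\operatorname{tr}[(\Xi_1\Xi_1')^2]+\frac{p^2}8\big(\operatorname{tr}\Xi_1\Xi_1'\big)^2.$$

Since $\mathsf K\succeq I$, we have $\|\bar z\|\le\|\mathbf z\|$ and $\operatorname{Cov}(\bar h)\preceq I$. We also have
$$\operatorname{tr}(\Xi_2\Xi_2')=\frac{\langle\bar h,\bar h'\rangle^2}{p^2},\qquad\big|\operatorname{tr}[(\Xi_1\Xi_1')^2]\big|\le\frac{16\|\bar z\|^4\|\bar h\|^2\|\bar h'\|^2}{p^4},$$
$$\operatorname{tr}\Xi_1\Xi_1'=\frac2{p^2}\big(\|\bar z\|^2\langle\bar h,\bar h'\rangle+\langle\bar z,\bar h\rangle\langle\bar z,\bar h'\rangle\big).$$
The three averages are therefore at most $m/p$, $Cm^2\|\mathbf z\|^4/p^3$ and $Cm\|\mathbf z\|^4/p^2$.

Let $\mathsf I$ be the Fisher information averaged over the conditioning variables. Since $\mathbb E\|\mathbf z\|^4\le Cm^2$ and $p\ge d/2$, we obtain
$$\mathsf I\le C(1+m^3/d^2)\qquad\text{for }m\le d.$$
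For every $m$ we also have $\mathsf I\le m$, because revealing $Z$ leaves only the information in (14). In both ranges, $\mathsf I\le C/\min(1,\varphi)^2$, uniformly in the parameters.

Consequently, let $\theta\le c_2\min(1,\varphi)$ for a small constant $c_2$. Changing one parameter from $0$ to $\theta$ moves the averaged law of the data by at most $\frac12\int_0^\theta\sqrt{\mathsf I}\,dt\le1/10$ in total variation.

### E.3. The construction satisfies (A1)–(A3)

Fix the parameters $t$. We show that the conditions hold with probability at least $0.99$ if $c_1$ is small. Note that $d\ge9/c_1$ is then large.

We use two standard facts [18]. First, $\|G\|\le3$ and $\|\beta\|\le3$ with probability at least $1-Ce^{-cd}$. Second, an $N\times n$ standard Gaussian matrix has smallest singular value at least $\sqrt N-\sqrt n-x$ with probability at least $1-e^{-x^2/2}$.

With $H=\Gamma^{1/2}\beta T$,
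$$\Sigma=\begin{pmatrix}I&0\\H&I\end{pmatrix}\begin{pmatrix}\Sigma_{V,V}&0\\0&\Gamma\end{pmatrix}\begin{pmatrix}I&H^\top\\0&I\end{pmatrix},$$
and $\Sigma'$ has the same form. The noise variances are bounded, so the first fact gives (A1).

For (A2), it suffices to treat $W=V\cup W'$, where $W'\subset J$ and $|W'|=k$. Put $J'=J\setminus W'$. For $v$ supported on $W$,
$$(\Sigma v)_{J'}=(\Gamma^{1/2}\beta y)_{J'}+\tfrac16G_{J',W'}v_{W'},\qquad y=T\Sigma_{V,V}(v_V+H^\top v_J),$$
and $\|v\|\le C(\|y\|+\|v_{W'}\|)$.

Given $G$, choose a matrix $\Pi$ with $p-2k$ orthonormal rows that are supported on $J'$ and orthogonal to the columns of $G_{J',W'}$. The columns of $\Pi\Gamma^{1/2}\beta$ are then independent Gaussian vectors with covariance at least $I/(2p)$. By the second fact, $G_{J',W'}$ and $\Pi\Gamma^{1/2}\beta$ both have smallest singular value at least $1/2$, except with probability $Ce^{-cd}$.

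Applying $\Pi$ to the last display gives $\|y\|\le2\|(\Sigma v)_{J'}\|$. The display itself then gives $\|v_{W'}\|\le C\|(\Sigma v)_{J'}\|$. For small $c_1$ there are at most $e^{cd/2}$ sets $W'$, so (A2) follows by a union bound.

For (A3), we show that each row of $\Sigma$ has at most $d/10$ off-diagonal entries of magnitude below $c_3/\sqrt d$, for a small constant $c_3$. For $i\in V$, the vector $\Sigma_{J,i}$ is, given $G$, Gaussian with covariance at least $cI/d$. It is thus a vector with independent $N(0,c/d)$ entries plus an independent shift. By Hoeffding's inequality, with probability at least $1-de^{-cd}$, each such vector and each row of $G/6$ has at most $d/20$ entries of magnitude below $2c_3/\sqrt d$.

For $i\in J$, the off-diagonal entries of $\Sigma_{i,J}$ differ from those of $G/6$ by row $i$ of $H\Sigma_{V,V}H^\top$. By a chi-square bound, the squared norms of all these rows are at most $C(r+\log d)/d$ with probability at least $1-1/d$. For small $c_1$, at most $d/100$ entries of such a row exceed $c_3/\sqrt d$ in magnitude. Since also $r\le d/100$, the claim follows.

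Finally, $\sum_{i\ne j}(v_i+v_j)^2\ge2(d-2)\|v\|^2$, and the exceptional pairs contribute at most $0.4d\|v\|^2$ to this sum. Hence
$$\sum_{i\ne j}\Sigma_{ij}^2(v_i+v_j)^2\ge\frac{c_3^2}d\big(2(d-2)-0.4d\big)\|v\|^2\ge c_3^2\|v\|^2.$$
The same argument without the triples shows that the dense baseline $I+G/6$ satisfies (A2) and (A3).

### E.4. Completion of the proof

We finish with Assouad's argument. Draw the $g$ parameters independently and uniformly from $\{0,\theta\}$, where $\theta\le c_2\min(1,\varphi)$. By E.2, any guess of one parameter is wrong with probability at least $0.45$. The set of changed edges determines the parameters, and by E.3 the model lies in $\mathcal M$ with probability at least $0.99$. This proves the second claim.

For the first claim, take $\theta=c_2\min(1,\varphi)$. In each triple, guess the value in $\{0,\theta\}$ nearest to $-\hat\Theta_{23}$. The fraction of wrong guesses has mean at least $0.45$, so it is at least $1/10$ with probability at least $0.35/0.9>0.38$. On that event,
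$$\|\hat\Theta-\Theta^*\|_F^2\ge g\theta^2/40\ge cs\min(1,\varphi)^2.$$
Removing the models outside $\mathcal M$ leaves probability greater than $1/3$. Decreasing $c_1$ if necessary completes the proof. ∎

## References

[1] Nikahd, M. and Motahari, S. A. (2024). Efficient learning of differential network in multi-source non-paranormal graphical models. arXiv:2410.02496.

[2] Zhao, S. D., Cai, T. T. and Li, H. (2014). Direct estimation of differential networks. *Biometrika* 101.

[3] Yuan, H., Xi, R., Chen, C. and Deng, M. (2017). Differential network analysis via lasso penalized D-trace loss. *Biometrika* 104.

[4] Cai, T. T. and Zhang, L. (2021). A convex optimization approach to high-dimensional sparse quadratic discriminant analysis. *Ann. Statist.* 49.

[5] Liu, H., Lafferty, J. and Wasserman, L. (2009). The nonparanormal: semiparametric estimation of high dimensional undirected graphs. *J. Mach. Learn. Res.* 10.

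[6] Xu, P. and Gu, Q. (2016). Semiparametric differential graph models. *Advances in Neural Information Processing Systems* 29.

[7] Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Ann. Statist.* 40.

[8] Byrd, M., Nghiem, L. and McGee, M. (2019). Bayesian regularization of Gaussian graphical models with measurement error. arXiv:1907.02241.

[9] Katiyar, A., Hoffmann, J. and Caramanis, C. (2019). Robust estimation of tree structured Gaussian graphical models. *International Conference on Machine Learning*.

[10] Zahin, A., Anguluri, R., Sankar, L., Kosut, O. and Dasarathy, G. (2022). Robust model selection of Gaussian graphical models. arXiv:2211.05690.

[11] Na, S., Kolar, M. and Koyejo, O. (2021). Estimating differential latent variable graphical models with applications to brain connectivity. *Biometrika* 108.

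[12] Angrist, J. D. and Krueger, A. B. (1995). Split-sample instrumental variables estimates of the return to schooling. *J. Bus. Econom. Statist.* 13.

[13] Ling, S. and Strohmer, T. (2018). Self-calibration and bilinear inverse problems via linear least squares. *SIAM J. Imaging Sci.* 11.

[14] Xiao, L. and Zhang, T. (2013). A proximal-gradient homotopy method for the sparse least-squares problem. *SIAM J. Optim.* 23.

[15] Barber, R. F. and Kolar, M. (2018). ROCKET: robust confidence intervals via Kendall's tau for transelliptical graphical models. *Ann. Statist.* 46.

[16] Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

[17] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

[18] Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I. North-Holland.
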